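# Optimal Delay of Quantised Linear Schemes for Distributed Quadratic Optimisation: An $N^{4/3}$ Law

Claude

*Autonomous unpublished manuscript*

**Abstract**—This paper determines, up to constant factors, the trade-off between delay, data rate and accuracy for linear schemes that maximise a sum of scalar quadratic utilities with bounded data. At most $N$ anonymous agents communicate through fixed, possibly asymmetric, doubly stochastic weights. The self-weights and the weights of a connected set of links are bounded below. Links are error-free and local arithmetic is exact. With $1\le r\le N$ bits per iteration, constant step-size gradient descent, combined with a noise-shaping quantiser and a local minimal-polynomial read-out, gives $(rN^2)^{1/3}$ digits of the optimum in $O(N^{4/3}r^{-1/3})$ iterations. Thus $O(N^{4/3})$ one-bit messages suffice, whereas ordinary consensus needs order $N^2$ unquantised iterations in the worst case. We extend the bound to every accuracy $\epsilon\le 1/(2N)$ and prove a matching lower bound. The lower bound covers every linear scheme that does not depend on the weights and never overloads its quantisers, with arbitrary memory and read-out, under worst-case or dithered quantisation errors. In this class, finishing in $O(N)$ iterations requires $\Omega(N)$ bits per iteration.

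## I. INTRODUCTION

Vehicles in a convoy, devices in a smart grid and other networked agents often have to agree on a decision before a deadline. Their links carry few bits, and no agent knows the whole network. The designer needs to know how many iterations a given accuracy costs at a given data rate.

Philip, Alpcan, Jin and Palaniswami [1] approach this question from two sides for a quadratic network utility maximisation (NUM) problem. They use entropy power to bound the convergence speed of quantised gradient descent. Separately, they show that an agent which observes about $2N$ *unquantised* iterates can compute their limit from a minimal polynomial.

These two results leave open how much of the finite-time speed-up survives quantisation. On a ring, the influence of distant agents after $2N$ iterations is exponentially small in $N$, so ordinary rounding hides it. We show that a polynomial part of the speed-up survives even with one bit per iteration, and we determine how large that part is.

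### A. Contributions

First, we give a deterministic scheme that keeps the quantised update of [1] and specifies only the quantiser and the read-out. The quantiser makes its errors cancel in certain weighted time averages, on every admissible network. Each agent then fits an approximate minimal polynomial to its own averages by solving a linear programme.

Second, we prove that no scheme in a broad linear class is faster by more than a constant factor. The class allows time-varying coefficients, momentum, auxiliary variables, predictive coding, error feedback and any nonlinear read-out.

Together these results give the optimal delay in this class for all $1\le r\le N$ and $\epsilon\le1/(2N)$ (Theorem 1). It is $\Theta(N^{4/3}r^{-1/3})$ at moderate accuracy and $\Theta((N/r)\ln(1/\epsilon))$ as $\epsilon\to0$.

### B. Literature Review

Finite-time consensus through minimal polynomials was introduced in [2] and developed in [3], [4]. These works exchange real numbers. Consensus over finite fields [5] requires specially designed weights. The linear-time algorithms of [6] for anonymous networks use messages of polynomial size.

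For doubly stochastic weights that are bounded below, ordinary averaging takes $O(N^2\ln(1/\epsilon))$ iterations, and this is tight [7]. Adaptive quantisers preserve geometric convergence with few bits [8], [9], but their guarantees do not improve on the unquantised iteration. Momentum reduces the time to $O(N\ln(1/\epsilon))$ when the weights are symmetric [10]. See [11] for a survey that includes directed graphs. To our knowledge, no subquadratic bound was known for deterministic anonymous agents with bounded messages and general asymmetric weights. The entropy bounds of [1], [12] concern a fixed update rule and an asymptotic exponent.

We use several ideas from elsewhere. Our quantiser combines Güntürk's sparse sigma-delta filters [13] with the principle of beta encoding [14], [15]. Predictive coding for consensus appears in [16]. The read-out and the commutation argument in Lemma 5 follow adaptive filtering [17], and are related to regularised extrapolation [18]. The determinant estimates in Lemma 4 are standard in Fredholm theory [19]. The lower bound uses the factorisation of divided differences familiar from Loewner matrices [20].

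### C. Notation

$\|\cdot\|$ is the Euclidean or spectral norm. For a polynomial, $\|\cdot\|_1$ is the sum of the absolute values of its coefficients. We write $V(z)=\prod_{i<j}|z_i-z_j|$. The positive constants $c$ and $C$ may change from line to line. They, and the constants in $O(\cdot)$ and $\Theta(\cdot)$, depend only on the parameter $\eta$ below.

Section II gives the model and the main theorem. Section III collects properties of the unquantised iteration. Section IV proves the lower bound, and Section V constructs a scheme that attains it. Section VI gives an application. Sections VII and VIII contain the discussion and conclusion.

## II. SYSTEM MODEL AND PROBLEM FORMULATION

### A. Inter-Agent Communication Model

There are $n\le N$ synchronised agents. When each agent $j$ broadcasts a number $q_j$, agent $i$ obtains $(Wq)_i$. Fix $\eta\in(0,1/8]$. The time-invariant matrix $W$ is *admissible* if

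- it is doubly stochastic, with $W_{ii}\ge\eta$ for all $i$; and
- the pairs $\{i,j\}$ with $\max(W_{ij},W_{ji})\ge\eta$ form a connected graph.

Symmetry is not assumed. The agents know $N$ and $\eta$ and have no identifiers.

### B. The Optimisation Problem

The agents maximise $\sum_i(\frac{a_i}{2}x^2+c_ix)$ over $x\in\mathbb R$. Agent $i$ knows $a_i$ and $c_i$. The data are normalised so that

$$-1\le a_i\le0,\qquad |c_i|\le|a_i|,\qquad \sum_i|a_i|\ge1. \tag{1}$$

The optimum is $x^*=\sum_i c_i/\sum_i|a_i|$. The quantised iteration of [1], started at zero, is

$$x(k+1)=Bq(k)+\alpha\mathbf c,\qquad B=(I+\alpha\,\mathrm{Diag}(\mathbf a))W,\qquad x(0)=0. \tag{2}$$

Here $0<\alpha\le1/2$, and $q_j(k)$ is the quantised value that agent $j$ sends in place of $x_j(k)$.

### C. Linear Schemes and Their Optimal Delay

The uniform $b$-bit quantiser on $[-2,2]$ has error at most $2^{1-b}$. Other prescribed ranges, including ranges that shrink with time, can be absorbed into the coefficients of the following definition.

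**Definition 1:** A *linear scheme* with delay $T$ and rate $r$ consists of $K$ transmissions. Transmission $k$ takes place in iteration $t_k$ and uses $r_k\ge1$ bits, where $1\le t_1\le\dots\le t_K\le T$ and $\sum_k r_k\le rT$. Agent $i$ forms

$$s_i^k=\gamma_kc_i+\sum_{j<k}\lambda_{kj}q_i^j+\sum_{j:\,t_j<t_k}\lambda'_{kj}(Wq^j)_i \tag{3}$$

and broadcasts $q_i^k=s_i^k+u_i^k$, where the quantisation error satisfies $|u_i^k|\le2^{1-r_k}$. The coefficients may depend on $N,\eta,r,\epsilon$ and $a_i$, but not otherwise on the agent or the instance. Each agent finally outputs an arbitrary function of its data and of the values $q_i^k$ and $(Wq^k)_i$.

The scheme is *safe* if $|s_i^k|\le2$ always holds. It is *$\epsilon$-accurate* if every output is always within $\epsilon$ of $x^*$. Here "always" means for all admissible $W$, all data satisfying (1), and all errors within their bounds.

An agent's own past errors are linear functions of the variables in (3), so error feedback is included. Let $T^*(N,r,\epsilon)$ be the least delay of a safe, $\epsilon$-accurate linear scheme. Put

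$$\ell=\ln\frac1\epsilon,\qquad m_0=(rN^2)^{1/3},\qquad \Lambda=m_0+\ell,\qquad M=\min\Big\{N,\frac{\Lambda}{1+\ln(\Lambda/m_0)}\Big\}.$$

**Theorem 1:** For $N\ge N_0(\eta)$, integers $1\le r\le N$, and $0<\epsilon\le1/(2N)$,

$$T^*(N,r,\epsilon)=\Theta(M\Lambda/r).$$

In particular, $T^*=\Theta(N^{4/3}r^{-1/3})$ if also $\ell\le m_0$.

Theorem 1 follows from Theorems 2 and 3 below. Both proofs use the inequalities

$$r\le m_0\le M\le\Lambda,\qquad M\ln(M/m_0)\le\ell. \tag{4}$$

These follow from $r\le N$ and from $\ln t\le t-1$ at $t=\Lambda/m_0$.

## III. PROPERTIES OF THE UNQUANTISED ALGORITHM

Let $y(k)$ be the solution of (2) without quantisation. Let $\mu_1\le\dots\le\mu_n$ be the eigenvalues of $I-(B+B^{\mathsf T})/2$.

**Lemma 1:** We have

$$\mu_1\ge\frac{\alpha\eta}{12N^2},\qquad \mu_{k+1}\ge\frac{\eta k^2}{8N^2}\quad(1\le k<n). \tag{5}$$

The unquantised iteration has a unique fixed point $x^\infty$. Both $x^\infty$ and $y(k)=x^\infty-B^kx^\infty$ lie in $[-1,1]^n$, and

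$$|x_i^\infty-x^*|\le32\alpha N^{5/2}/\eta. \tag{6}$$

*Proof:* Take a spanning tree of the connected graph in Section II-A, and let $\mathcal E(f)$ be the sum of $(f_i-f_j)^2$ over its edges. Row $i$ of $B$ sums to $1-\alpha|a_i|$, and each column sums to at most one. Hence

$$f^{\mathsf T}(I-B)f\ge\frac12\sum_{i,j}B_{ij}(f_i-f_j)^2+\frac\alpha2\sum_i|a_i|f_i^2\ge\frac\eta4\mathcal E(f)+\frac\alpha2\min_i f_i^2.$$

Since $f_j^2\le2\min_i f_i^2+2N\mathcal E(f)$ for every $j$, the bound on $\mu_1$ follows.

Now list the values of $f$ along a walk that traverses every tree edge twice. This gives a function on a path of $2n-1$ vertices, with energy $2\mathcal E(f)$ and norm at least $\|f\|$. The $(k+1)$st Laplacian eigenvalue of that path is $4\sin^2(\pi k/(4n-2))\ge k^2/n^2$. The min-max principle gives the second bound in (5). That bound also holds for $\alpha=0$.

By (5), $I-B$ is invertible. By (1), the map $f\mapsto Bf+\alpha\mathbf c$ preserves $[-1,1]^n$, so this cube contains the iterates and the fixed point. The fixed point satisfies

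$$(I-W)x^\infty=\alpha(\mathrm{Diag}(\mathbf a)Wx^\infty+\mathbf c).$$

The right side has norm at most $2\alpha\sqrt N$. The bound on $\mu_2$ for $\alpha=0$ shows that $x^\infty$ is within $16\alpha N^{5/2}/\eta$ of a constant vector. Summing the coordinates of the equation shows that $x^*$ is a convex combination of the entries of $x^\infty$. This proves (6). □

## IV. IMPACT OF QUANTISED INTER-AGENT COMMUNICATION

### A. A Lower Bound for Safe Linear Schemes

**Theorem 2:** Under the conditions of Theorem 1, every safe, $\epsilon$-accurate linear scheme has $T\ge cM\Lambda/r$. The same bound holds if accuracy is required only with probability $2/3$ under independent, uniformly distributed quantisation errors, and if the read-out knows $W$.

Independent uniform errors are those produced by subtractive dither. The proof shows that a scheme which delivers one number, the optimum, must also deliver about $M$ independent linear functionals to about $\Lambda$ digits each. A determinant bounds this total by a multiple of $rT$.

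### B. Proof of Theorem 2

Choose a prime $n\in(N/2,N]$ and set all $a_i=-1$. Then $x^*$ is the mean of $\mathbf c\in[-1,1]^n$. Some communication is necessary, so $1\le K\le rT$. Let $P$ be the cyclic shift on $\mathbb Z_n$. We use matrices $W=(I+Z)/2$, where $Z$ is a convex combination of powers of $P$.

Write $q^0=v^0=\mathbf c$ and $u^k=2^{1-r_k}v^k$, so that each $v^k$ ranges over $[-1,1]^n$. Solving (3) gives

$$q^k=\sum_{j=0}^kG_{kj}(Z)v^j.$$

Here $G(z)$ is a lower triangular matrix of real polynomials of degree less than $T$, and it does not depend on $Z$. By (3), there are constant matrices $A_0,A_1$ such that

$$G(z)^{-1}=A_0+zA_1,\qquad \det G(z)=2^{K-\sum_k r_k}. \tag{7}$$

Put $\varphi=2\pi/n$ and $\rho=\cos\varphi$.

**Step 1: Safety bounds $G$ on a disc.** We claim that

$$\sum_j|G_{kj}(z)|\le3\qquad\text{for all }k\text{ and }|z|\le\rho. \tag{8}$$

A point with $|z|<\rho$ lies inside the regular polygon whose vertices are the $n$th roots of unity. By rotating a line through $z$, we find a chord of the polygon with midpoint $z$. The two sides that meet at the vertex $1$ lie in $\{\operatorname{Re}\ge\rho\}$, so at least one end of the chord lies on another side. Therefore $z=\sum_j\tau_je^{\mathrm ij\varphi}$ is a convex combination with $\tau_j\ge1/4$ for some $j\ne0$.

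Since $n$ is prime, $Z=\sum_j\tau_jP^j$ gives an admissible $W$. The vector $\chi=(e^{\mathrm it\varphi})_{t\in\mathbb Z_n}$ satisfies $Z\chi=z\chi$. Choose $v^j=\operatorname{Re}(\xi_j\chi)$, with $|\xi_j|=1$ and $\xi_jG_{kj}(z)=|G_{kj}(z)|$. The message $q_0^k$ of agent $0$ then equals the sum in (8). Safety gives $|q_0^k|\le3$, and continuity covers $|z|=\rho$.

**Step 2: Reduction to a linear read-out.** From now on let $Z=(P+P^{-1})/2$. The observations of agent $0$ form a linear function $\mathcal O(v)$ of $v=(v^0,\dots,v^K)$. Use the norm

$$\|v\|_\bullet=\max\{\|v^0\|_\infty,\ 2nK\max_{k\ge1}\|v^k\|_\infty\}.$$

Suppose that $\mathcal O(v)=0$ and $\|v\|_\bullet\le1$. Changing the data from $0$ to $v^0$ then has the same effect on the observations as shifting each of the $nK$ normalised errors by at most $1/(2nK)$. This shift changes their uniform law by at most $1/4$ in total variation. The read-out succeeds with probability at least $2/3$ on both instances, so the two intervals of correct outputs intersect. Thus $|\operatorname{mean}(v^0)|\le2\epsilon$.

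By the Hahn–Banach theorem, some linear functional of $\mathcal O(v)$ differs from $\operatorname{mean}(v^0)$ by at most $2\epsilon\|v\|_\bullet$ for every $v$. It has the form $\sum_j(f_j(Z)v^j)_0$, where $f$ is the row vector

$$f(z)=(b+zb')G(z)$$

and $b,b'$ are constant rows. Let $p=f_0$, a polynomial of degree at most $T$. Testing with constant and cosine vectors gives

$$|p(1)-1|\le2\epsilon,\qquad |p(z)|\le2\epsilon,\qquad \|f(z)\|\le4nK\epsilon \tag{9}$$

for every eigenvalue $z\ne1$ of $Z$.

**Step 3: A determinant inequality.** Fix an integer $1\le m\le n/8$. Put $z_j=\cos(2j\varphi)$ for $1\le j\le m$, and $\sigma=1-z_m$. The points $\rho,z_1,\dots,z_m$ are eigenvalues of $Z$, and

$$0\le z_j\le\rho^2,\qquad \rho-z_j\ge8/n^2,\qquad \sigma\le Cm^2/N^2.$$

By (7), divided differences of $f$ are constant combinations of the rows of $G$:

$$\frac{f(z)-f(z_j)}{z-z_j}=(b'-f(z_j)A_1)\,G(z). \tag{10}$$

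Let $\zeta_1,\dots,\zeta_m$ lie on the circle $|\zeta|=\rho$, and define three matrices:

- $U$ has as its $j$th row the value of (10) at $z=\rho$;
- $\Psi$ has entries $\Psi_{ki}=G_{k0}(\zeta_i)$;
- $E$ has entries $E_{ji}=p(z_j)/(\zeta_i-z_j)$.

With $X=G(\rho)^{-1}\Psi$, identity (10) gives

$$\Big[\frac{p(\zeta_i)}{\zeta_i-z_j}\Big]_{j,i}=UX+E=\begin{bmatrix}U&E\end{bmatrix}\begin{bmatrix}X\\I\end{bmatrix}.$$

By (9), each row of $[U\ E]$ has norm at most $2n^3K\epsilon$. The Cauchy–Binet formula and Hadamard's inequality bound the modulus of the determinant by $(2n^3K\epsilon)^m\det(I+X^*X)^{1/2}$. Moreover,

$$\det(I+X^*X)\le m^m\det\Big(I+\frac{XX^*}{m}\Big)=m^m\frac{\det(G(\rho)G(\rho)^*+\Psi\Psi^*/m)}{(\det G(\rho))^2}.$$

By (8), the matrix in the numerator has diagonal entries at most $18$, so its determinant is at most $18^{K+1}$. Using (7) and $K\le\sum_k r_k\le rT$, we get $\det(I+X^*X)\le m^m18^{rT+1}$. Cauchy's determinant formula now yields

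$$V(\zeta)V(z)\prod_i|p(\zeta_i)|\le5^{rT+1}(N^5T\epsilon)^m\prod_{i,j}|\zeta_i-z_j|. \tag{11}$$

**Step 4: Moving the points off the circle.** Let $\psi$ be a polynomial of degree at most $T+m$ with $|\psi(\zeta)|\le\prod_j|\zeta-z_j|$ on $|\zeta|=\rho$. The maximum principle gives

$$|\psi(\zeta)|\le\begin{cases}\prod_j|\rho-\zeta z_j/\rho|,&|\zeta|\le\rho,\\ (|\zeta|/\rho)^T\prod_j|\zeta-z_j|,&|\zeta|\ge\rho.\end{cases}$$

If $|\zeta-1|\le S$, each factor in either product is at most $S+\sigma$, because $1-\sigma\le z_j\le z_j/\rho\le\rho$. Apply this to each variable of (11) in turn. Whenever $|\zeta_i-1|\le S$ for all $i$, we obtain

$$V(\zeta)V(z)\prod_i|p(\zeta_i)|\le5^{rT+1}(N^5T\epsilon)^m(S+\sigma)^{m^2}\Big(\frac{1+S}{\rho}\Big)^{mT}. \tag{12}$$

**Step 5: The polynomial $p$ grows near $1$.** We claim that, for every $t>0$,

$$\max_{|\zeta-1|=t}|p(\zeta)|\ge\frac12\Big(\frac{t+\sigma}{3\sigma}\Big)^m. \tag{13}$$

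For $t\le2\sigma$, this follows from $|p(1)|\ge1/2$. For $t>2\sigma$, let $\tilde p$ be the polynomial of degree less than $m$ that interpolates $p$ at $z_1,\dots,z_m$. Write $[k]!=\prod_{i=1}^k\sin(i\varphi)$. The $j$th Lagrange weight at the point $1$ has modulus

$$\prod_{i\ne j}\frac{\sin^2(i\varphi)}{|\sin((i-j)\varphi)|\sin((i+j)\varphi)}=\frac{2\cos(j\varphi)\,([m]!)^2}{[m-j]!\,[m+j]!}\le2,$$

since $2m\varphi\le\pi/2$. Hence $|p(1)-\tilde p(1)|\ge1-2\epsilon-4m\epsilon\ge1/2$. Hermite's remainder formula states that

$$p(1)-\tilde p(1)=\frac1{2\pi\mathrm i}\oint_{|\zeta-1|=t}\frac{p(\zeta)}{\zeta-1}\prod_j\frac{1-z_j}{\zeta-z_j}\,d\zeta.$$

The product has modulus at most $(\sigma/(t-\sigma))^m$, and $t-\sigma\ge(t+\sigma)/3$. This proves (13).

**Step 6: Conclusion.** Take $S=r/m$. Let $\zeta_i$ attain the maximum in (13) for $t=S(m+i)/(2m)$. Then

$$|p(\zeta_i)|\ge\frac12\Big(\frac{S+\sigma}{6\sigma}\Big)^m,\qquad |\zeta_i-\zeta_j|\ge\frac{S|i-j|}{2m}.$$

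Concavity of the sine gives $|z_i-z_j|\ge2\sin^2((i-j)\varphi)\ge\sigma(i-j)^2/m^2$. Also,

$$\prod_{i<j}\frac{j-i}{m}=\prod_{k<m}\frac{k!}{m^k}\ge e^{-m^2}.$$

Insert these bounds into (12). The factor $(S+\sigma)^{m^2}$ cancels. Since $S\sigma\le C$ and $((1+S)/\rho)^{mT}\le e^{CrT}$, we obtain

$$(cS/\sigma)^{m^2/2}\le e^{CrT}(N^5T\epsilon)^m.$$

Now $S/\sigma\ge c(m_0/m)^3$. Therefore, for an absolute constant $c_1>0$,

$$m\Big(\ell+\frac{3m}2\ln\frac{c_1m_0}{m}\Big)\le C\big(rT+m\ln(NT)\big). \tag{14}$$

Choose $m=\lfloor\theta M\rfloor$ with $\theta=\min\{1/16,c_1/e\}$. By (4), the bracket on the left is at least $\ell/2+m\ge c\Lambda$.

If $T>N\Lambda$, the theorem already holds. Otherwise $\ln(NT)=O(\ln\Lambda)$, because $\Lambda\ge N^{2/3}$. For large $N$ the last term of (14) can then be absorbed into the left side, which gives $rT\ge cM\Lambda$. □

**Remark 1:** Asymmetric weights are used only in Step 1. The delay is incurred on the ordinary symmetric ring, because the same scheme must also avoid overload on asymmetric networks.

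## V. DECENTRALISED SOLUTION IN A FINITE NUMBER OF ITERATIONS

**Theorem 3:** There is a constant $r_0(\eta)$ with the following property. Let $r_0\le r\le N$ and $0<\epsilon\le1/(2N)$. Iteration (2), with $\alpha=\eta\epsilon/(64N^3)$ and the quantiser and read-out below, is a safe, $\epsilon$-accurate linear scheme with delay $O(M\Lambda/r)$. It is deterministic and sends one $r$-bit word per agent in each iteration.

For $1\le r<r_0$ and $N\ge r_0$, use $r_0$-bit words and send each word one bit at a time. This changes the bound by a constant factor, so Theorem 3 gives the upper bound in Theorem 1 for all $r\ge1$.

### A. The Quantisation Scheme

Let $r\ge10$, and let $m$ be an integer with $m_0\le m\le N$, to be chosen later. Put

$$J=\lfloor r/10\rfloor,\qquad h=4m/J,\qquad \vartheta=\frac h{1+h},\qquad \nu=\lfloor h/2\rfloor.$$

Then $1\le40m/r\le h\le80m/r$. Let $d_0,\dots,d_\nu$ be the Lagrange weights for evaluation at $0$ from the nodes $1+j^2$, $0\le j\le\nu$. Define

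$$F(z)=1-\sum_{j=0}^{\nu}d_j(z/\vartheta)^{1+j^2},\qquad H(z)=(1-z)^3F(z)^J=1+\sum_{t\ge1}H_tz^t.$$

**Lemma 2:** We have $\|F^J\|_1\le2^{r/2}$, and $H$ has a zero of order at least $2m$ at $\vartheta$.

*Proof:* Every polynomial $g$ of degree at most $\nu$ satisfies $g(0)=\sum_jd_jg(1+j^2)$. So $F$ vanishes to order at least $\nu+1$ at $\vartheta$, and $J(\nu+1)\ge2m$.

Let $\kappa=\prod_{i\ge1}(1+i^{-2})=(\sinh\pi)/\pi$. The product formula for Lagrange weights gives $|d_0|\le\kappa$ and, for $j\ge1$,

$$|d_j|\le\frac{2\kappa}{1+j^2}\,\frac{(\nu!)^2}{(\nu-j)!(\nu+j)!}\le\frac{2\kappa}{1+j^2}e^{-j^2/(2\nu)}.$$

Since $\vartheta^{-1-j^2}\le2e^{j^2/h}$ and $2\nu\le h$,

$$\|F\|_1\le1+2\kappa\sum_{j\in\mathbb Z}\frac1{1+j^2}=1+2\cosh\pi<2^5.$$

The norm is submultiplicative, and $5J\le r/2$. □

Let $Q$ be the uniform $r$-bit quantiser on $[-2,2]$. Agent $i$ runs (2) with

$$s_i(k)=x_i(k)+\sum_{t=1}^kH_tu_i(k-t),\qquad q_i(k)=Q(s_i(k)),\qquad u_i(k)=q_i(k)-s_i(k). \tag{15}$$

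This has the form (3).

Let $K_j$ be a sum of $j$ independent geometric variables, each taking the value $k\ge0$ with probability $(1-\vartheta)\vartheta^k$. We use its law only as a set of deterministic weights. Agent $i$ accumulates the time averages

$$\hat Y_{j,i}=\sum_{k=0}^T\Pr(K_j=k)\,x_i(k),\qquad 0\le j\le2m.$$

The next lemma shows that these averages are almost exact iterates of the matrix

$$R=(I+h(I-B))^{-1}.$$

**Lemma 3:** For $r\ge r_0(\eta)$ the scheme (15) is safe. For all $0\le j\le2m$,

$$\big|\hat Y_{j,i}-(x^\infty-R^jx^\infty)_i\big|\le\delta:=2\cdot4^me^{-T/(3h)}. \tag{16}$$

*Proof:* Consider any error sequence bounded by $2^{1-r}$. By (2) and (15), as formal power series,

$$\sum_k(x(k)-y(k))z^k=zB(I-zB)^{-1}H(z)\sum_ku(k)z^k. \tag{17}$$

Write $B=\frac\eta2I+(1-\frac\eta2)B'$, where $B'$ is nonnegative and $\|B'\|_\infty\le1$. Expand $B^k$ binomially. The binomial probabilities are unimodal and have maximum at most $Ck^{-1/2}$, so

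$$\|B^k(I-B)\|_\infty\le Ck^{-1/2}.$$

For $k\ge3$, the coefficient of $z^k$ in $(1-z)^3(I-zB)^{-1}$ is $B^{k-3}(B-I)^3$. Splitting it into three factors shows that its norm is at most $Ck^{-3/2}$. These norms are summable, so Lemma 2 gives

$$\|x(k)-y(k)\|_\infty+\|s(k)-x(k)\|_\infty\le C\,2^{r/2}\,2^{1-r}\le1$$

for $r\ge r_0(\eta)$. By Lemma 1, $x(k)$ and $s(k)$ lie in $[-2,2]^n$. The value $s(k)$ depends only on earlier errors, so by induction the actual quantiser never overloads.

The series in (17) thus converge for $|z|<1$, and the left side vanishes to order at least $2m$ at $\vartheta$. For $1\le j\le2m$,

$$\Pr(K_j=k)=\binom{k+j-1}{j-1}(1-\vartheta)^j\vartheta^k$$

is $\vartheta^k$ times a polynomial in $k$ of degree less than $2m$. The quantisation errors therefore cancel exactly:

$$\mathbb E\,x(K_j)=\mathbb E\,y(K_j)=x^\infty-R^jx^\infty.$$

Here we used $\mathbb E B^{K_1}=R$. The identity is trivial for $j=0$.

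Truncation at time $T$ costs at most $2\Pr(K_{2m}>T)$. Since $\mathbb E(1+\frac1{2h})^{K_1}=2$, Markov's inequality bounds this by $\delta$. □

### B. Decentralised Calculation of an Approximate Minimal Polynomial

The minimal polynomial of $R$ may have degree $n$. We show that a polynomial of degree $m$ with controlled coefficients nearly annihilates $R$, even when $R$ is not normal. For $w\ge1$, put

$$\Phi(w)=\frac{13wN^2}{\alpha\eta}\exp\Big(9N\sqrt{\frac w{\eta h}}\Big),\qquad \Gamma=4\Phi(1)\Phi(2).$$

Let $\beta=\inf_{w\ge2}\Phi(w)w^{-m}$ if $m<N$, and let $\beta=0$ if $m=N$.

**Lemma 4:** If $\beta\le1/(2\Phi(1))$, there is a real polynomial $p^*$ of degree at most $m$ with

$$p^*(1)=1,\qquad \|p^*\|_1\le\Gamma,\qquad \|p^*(R)\|\le\Gamma\beta.$$

*Proof:* By the min-max principle, the $k$th smallest singular value of a matrix is at least the $k$th smallest eigenvalue of its symmetric part. So the $k$th largest singular values of $R$ and of $(h(I-B))^{-1}$ are at most $1/(h\mu_k)$. By (5) and the inequality $\prod_{k\ge1}(1+t^2/k^2)\le e^{\pi t}$,

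$$\prod_{k=1}^n\Big(1+\frac w{h\mu_k}\Big)\le\Phi(w).$$

The norm of the adjugate of a matrix is the product of its $n-1$ largest singular values. Hence, for $|z|=w$,

$$|\det(I-zR)|\le\Phi(w),\qquad \|\operatorname{adj}(I-zR)\|\le\Phi(w).$$

Also $(I-R)^{-1}=I+(h(I-B))^{-1}$, so $|\det(I-R)|\ge1/\Phi(1)$.

Write $\det(I-zR)=\sum_k e_kz^k$, and let $g(t)=\sum_{k=0}^me_kt^{m-k}$. Then $g(R)$ is the coefficient of $z^m$ in

$$\operatorname{adj}(I-zR)=\det(I-zR)\sum_{k\ge0}z^kR^k.$$

Cauchy's estimates give

$$\|g\|_1\le2\Phi(2),\qquad \|g(R)\|\le\beta,\qquad |g(1)-\det(I-R)|\le\sum_{k>m}|e_k|\le\beta.$$

If $m=N$, the last two quantities vanish, because the adjugate has degree less than $n$ and the determinant has degree at most $n$. In either case $|g(1)|\ge1/(2\Phi(1))$. Take $p^*=g/g(1)$. □

Agent $i$ does not know $p^*$. It solves the following linear programme in $p_0,\dots,p_m$ and $\xi$, and outputs an optimal $\xi$:

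$$\text{minimise }\max_{0\le t\le m}\Big|\sum_{j=0}^mp_j\hat Y_{t+j,i}-\xi\Big|\quad\text{subject to }\sum_jp_j=1,\quad \sum_j|p_j|\le\Gamma. \tag{18}$$

This replaces the Hankel system of [1]. It needs no rank test and no separation between eigenvalues.

**Lemma 5:** Under the hypotheses of Lemmas 3 and 4,

$$|\xi-x_i^\infty|\le2\Gamma^2(\sqrt N\beta+\delta). \tag{19}$$

*Proof:* Since $\|R\|\le1$, Lemmas 3 and 4 show that the feasible pair $(p^*,x_i^\infty)$ has objective value at most $D=\Gamma(\sqrt N\beta+\delta)$. The same bound holds for an optimal pair $(p,\xi)$. Consider

$$\sum_{t=0}^m\sum_{j=0}^mp_t^*p_j\hat Y_{t+j,i}.$$

Summing over $j$ first shows that this number is within $\Gamma D$ of $\xi$. Summing over $t$ first shows that it is within $\Gamma D$ of $x_i^\infty$. □

### C. Proof of Theorem 3

Set $m=\min\{N,\lceil C_0M\rceil\}$, where $C_0\ge3$ is a large constant depending on $\eta$. The constants $C$ below do not depend on $C_0$.

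Since $h\ge m/r$ and $m\ge m_0$,

$$N/\sqrt h\le m_0^{3/2}m^{-1/2}\le m_0.$$

With the stated value of $\alpha$, this gives $\ln\Gamma\le C\Lambda$.

If $m=N$, then $\beta=0$. Otherwise $m\ge C_0\Lambda/L$, where $L=1+\ln(\Lambda/m_0)$. Consequently,

$$\ln(m/m_0)\ge\ln C_0-1+L-\ln L\ge\ln C_0-1+L/2.$$

Take $w=(m/m_0)^3\ge2$ in the definition of $\beta$. Then $N\sqrt{w/h}\le m$, so for large $C_0$,

$$\ln\beta\le C\Lambda+Cm-3(m-1)\ln(m/m_0)\le C\Lambda-mL\le(C-C_0)\Lambda.$$

We can therefore fix $C_0$ so that Lemma 4 applies and $2\Gamma^2\sqrt N\beta\le\epsilon/4$.

By (16), we have $2\Gamma^2\delta\le\epsilon/4$ for some

$$T=O(h(m+\Lambda))=O(M\Lambda/r).$$

Lemma 5 gives $|\xi-x_i^\infty|\le\epsilon/2$, and (6) gives $|x_i^\infty-x^*|\le\epsilon/2$. □

**Remark 2:** Fix any $\alpha\in(0,1/2]$ and $r_0\le r\le N$, and take $m=N$. The quantiser then does not depend on $T$ or $\epsilon$. By (16) and (19), the vector $\xi(T)$ of read-outs satisfies

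$$\limsup_{T\to\infty}\frac1T\ln\|\xi(T)-x^\infty\|^2\le-\frac r{120N}.$$

This bound on the error decay exponent is linear in the rate and independent of the step-size. It concerns the read-outs. The states $x(k)$, whose exponent is studied in [1], need not converge.

## VI. EXACT CONVOY VELOCITY WITH ONE-BIT MESSAGES

In the traffic application of [1], vehicle $i$ has a preferred velocity $c_i/|a_i|$ and a reluctance $|a_i|$ to depart from it. The optimum $x^*$ is the common velocity of the convoy. When the data have finite precision, our scheme finds it exactly.

**Corollary 1:** Let $N\ge N_0(\eta)$, let $W$ be admissible, and let the data satisfy (1). Suppose that all $a_i$ and $c_i$ are integer multiples of $1/A$, for a known integer $A$ with $\ln A\le N^{2/3}$. Then every agent can compute $x^*$ exactly and deterministically in $O(N^{4/3})$ iterations, sending one bit per iteration.

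*Proof:* The optimum is a fraction with denominator at most $NA$. Distinct fractions of this kind differ by at least $(NA)^{-2}$. Apply Theorem 3 with $r=r_0$ and $\epsilon=(NA)^{-2}/3$, sending each word one bit at a time. Then $M\le\Lambda=O(N^{2/3})$. Each agent rounds its output to the nearest such fraction. □

## VII. DISCUSSION

Theorem 1 has three regimes.

| Accuracy $\ell=\ln(1/\epsilon)$ | Optimal delay, up to constants |
|---|---|
| $\ln(2N)\le\ell\le m_0$ | $N^{4/3}r^{-1/3}$ |
| $m_0\le\ell\le N\ln(eN/r)$ | $\ell^2/(r\ln(e\ell/m_0))$ |
| $\ell\ge N\ln(eN/r)$ | $N\ell/r$ |

In the first regime the order of the delay does not depend on the accuracy, as in a finite-time algorithm. The delay falls only as the cube root of the rate. A delay of order $N$, as in [1], requires order $N^2$ bits per agent in total. One-bit messages reduce the total to order $N^{4/3}$.

The results have the following limits.

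- **The upper bound** assumes fixed weights, error-free links and exact local arithmetic. It saves communication, and we make no claim that it saves memory or local precision.
- **The lower bound** concerns the schemes of Definition 1. Protocols that use identifiers, knowledge of the topology or known symmetry [10] can be faster. Encoders that exploit saturation or other nonlinear operations are not covered.

## VIII. CONCLUSION

We determined the optimal delay of safe, weight-independent linear schemes for scalar quadratic NUM on admissible networks, for $1\le r\le N$ and $\epsilon\le1/(2N)$. Plain constant step-size gradient descent attains it up to a constant factor, once its quantisation errors are shaped and its limit is read out locally. With one bit per iteration, the delay at moderate accuracy is $\Theta(N^{4/3})$. The optimal delay of general nonlinear anonymous protocols on the same networks is not settled here.
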